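# Lower bounds for the relax-and-split method on stochastic shortest path problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relax-and-split (RS) method of Zheng and Aravkin approaches stationarity at a rate free of any condition number, and it converges linearly in their stochastic shortest path experiment. We study how far these two facts can be combined. We assume nonnegative costs, proper policies and a start at zero. Our iteration upper bounds also need a sufficiently large relaxation parameter.

For two commuting, symmetric, spectrally comparable graphs, RS has a linear rate independent of problem size. For two general undirected graphs it can take exponentially many iterations, on instances that value iteration solves in polynomially many.

Our main example has three lattice walks with anisotropy $K$ on a cube of side $2N$. The worst-case iteration count is bounded in $N$ exactly when $K<4$. It is always $O(K^2N^5)$, and for each $\delta>0$ it exceeds $N^{5-\delta}$ when $K$ and then $N$ are large. Value iteration needs only $O(N^2)$ steps to halve its error. A lower bound of order $N^{5-\delta}$ persists under continuation and under any diagonal reweighting chosen independently of the costs.

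## 1 Introduction

Splitting methods are attractive because one matrix factorization can absorb the ill-conditioning of a linear map. When the rest of the objective is nonconvex, it is less clear what the factorization buys.

We study this question for the stochastic shortest path problem. There are $n$ non-target nodes and $k$ actions. Action $a$ has a substochastic transition matrix $U^a$ and a cost vector $v^a\ge 0$. Write $A^a=U^a-I$, and stack these matrices into $A\in\mathbb R^{kn\times n}$. The optimal cost $x^*$ is the zero of the Bellman residual
$$r(x)_i=\min_a\,(A^ax+v^a)_i .$$
Zheng and Aravkin (2018), who take $k=2$, compute it from the nonconvex-composite problem
$$\min_x\ h(Ax),\qquad h(w)=\sum_i\Big|\min_a\,(w_i^a+v_i^a)\Big|. \tag{1}$$

### 1.1 Examples

Two families supply our lower bounds. In both, every action is a random walk on an undirected weighted graph.

**Example 1 (Two graphs on a cycle).** The nodes are the integers $|i|<m$, so $n=2m-1$. The points $\pm m$ are identified and form the target. The first graph doubles the edges $\{i,i+1\}$ with $i$ even, and the second doubles those with $i$ odd. At each node, one graph moves right with probability $2/3$ and the other moves left with probability $2/3$.

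**Example 2 (Three graphs on a cube).** The nodes are the points $i\in\mathbb Z^3$ with $\|i\|_\infty<N$, and the target is the boundary. Fix $K\ge1$. Action $a\in\{1,2,3\}$ gives weight $K$ to edges parallel to axis $a$ and weight $1$ to all other lattice edges.

In Example 2, $\|i\|^2$ grows by one per step in expectation. Every strategy therefore exits within $3N^2$ expected steps, and value iteration halves its sup-norm error every $6N^2$ iterations. The matrix $A$ has condition number $O(N^2)$.

### 1.2 RS for the Bellman Equation

RS replaces (1) by
$$\min_{x,w}\ h(w)+\frac1{2\nu}\|Ax-w\|^2$$
and minimizes over $x$ exactly at each step. Zheng and Aravkin bound the average squared stationarity measure after $t$ steps by $2/(\nu t)$ times the initial objective gap. They stress that the rate does not depend on $A$, and they observe linear convergence on a 25-node instance of (1).

We ask whether their theorem can be improved to a linear rate that is still independent of $A$.

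**Contributions.** The following statements use the conventions of Section 3.1.

- We prove that RS converges to $x^*$, and we determine its worst-case iteration count for every $A$ up to absolute constants.
- We show that a size-independent rate holds for two commuting, symmetric, comparable graphs, and fails exponentially in Example 1.
- We show that in Example 2 such a rate holds exactly when $K<4$.
- Our main result is that the worst-case exponent in Example 2 tends to $5$ as $K\to\infty$. The same $O(N^5)$ upper bound holds if the exact solve is replaced by one gradient step. Continuation and cost-independent reweighting do not lower the limiting exponent, and with momentum it remains at least $5/2$.

### 1.3 Related Work

Alcantara and Lee (2022) prove global convergence of alternating projections for P-matrix complementarity problems. This is the closest precedent for the convergence statement in Theorem 1. Our condition number is related to the complementarity error bounds of Chen and Xiang (2006). Avin, Koucký and Lotker (2008) showed that switching among undirected graphs can produce exponential hitting times, and Example 1 uses this effect.

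Example 2 discretizes an elliptic equation in nondivergence form, and we borrow several ideas from that subject. Our size-independent bounds are discrete versions of the two-operator argument of Brezis and Evans (1979) and of the Cordes (1956) estimate; see also Smears and Süli (2014). The value $4$ is the classical Cordes threshold, and failure of the underlying estimate for general coefficients is also classical (Talenti, 1965).

For $K>4$ we use a staircase laminate, as in Astala, Faraco and Székelyhidi (2008). Chen, Trudinger and Wang (2026) use diagonal laminates for counterexamples to maximum estimates. Our $O(N^5)$ bound rests on the discrete Aleksandrov principle of Kuo and Trudinger (1990).

Two results are closest to our main construction. Peres, Popov and Sousi (2012) proved that the three walks of Example 2 can be combined into a recurrent walk when $K$ is large. Le, Sun and Tran (2026) disproved interior $W^{1,1}$ estimates for uniformly elliptic equations in dimension three. We claim neither phenomenon as new. We obtain quantitative lattice forms of both within one Green function, and the resulting exponent matches the Aleksandrov bound in the limit $K\to\infty$. We know of no earlier iteration lower bound for RS on (1).

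### 1.4 Road map

Section 2 fixes notation. Section 3 states the bounds for RS, and Section 4 treats its variants. All proofs are in Appendix A.

## 2 Notation and Preliminaries

**Norms.** Unmarked norms are Euclidean or spectral. For $w\in\mathbb R^{kn}$, the block at node $i$ is $w_i\in\mathbb R^k$. For a set of nodes $Q$, we write $\|w\|_Q^2=\sum_{i\in Q}\|w_i\|^2$. Functions on the nodes are extended by zero to the target.

**Policies.** A mixed policy $\theta$ assigns a probability vector $\theta_i\in\mathbb R^k$ to each node. It defines
$$(A_\theta x)_i=\sum_a\theta_i^a(A^ax)_i .$$
Pure policies, denoted $\pi$, select one action per node.

**Assumption 1.** Every pure policy is proper: it reaches the target with probability one from every node.

This holds in both examples, and we assume it throughout. Mixed policies are then proper too, so the Green matrix
$$G_\theta=(-A_\theta)^{-1}=\sum_{j\ge0}(I+A_\theta)^j$$
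exists and is nonnegative. The residual $r$ has a unique zero (Bertsekas and Tsitsiklis, 1991).

**Lattice operators.** In Example 2, set
$$D_au(i)=u(i+e_a)-2u(i)+u(i-e_a),\qquad L_a=D_1+D_2+D_3+(K-1)D_a .$$
Then $A^a=L_a/(2K+4)$. The matrices $-D_a$ are positive definite and commute. The spectrum of $-A^a$ lies in $[N^{-2},2]$.

## 3 Iteration Complexity of RS

### 3.1 The Algorithm and Its Halving Time

**Algorithm 1 (RS for problem (1)).** Set $x^0=0$. For $t=0,1,\dots$, compute
$$w^{t+1}\in\operatorname*{argmin}_w\ \nu h(w)+\tfrac12\|w-Ax^t\|^2,\qquad x^{t+1}=\operatorname*{argmin}_x\|Ax-w^{t+1}\| .$$

**Definition (Halving Time).** $T(A)$ is the least $t$ such that $\|r(x^t)\|\le\frac12\|r(0)\|$ for all costs $v\ge0$, all $\nu>\sqrt k\,\|r(0)\|$, and all runs of Algorithm 1.

The restriction on $\nu$ is needed only for upper bounds. Our hard instances work for every $\nu>0$.

| Transition structure | Halving time |
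|---|---|
| General, with $\chi$ as in (2) | $\Theta(\chi^2)$ |
| Two commuting symmetric graphs with ratio $K$ | at most $12K^2$ |
| Example 1 | at least $2^n/100$ |
| Example 2, $K<4$ | at most $507/(4-K)^2$ |
| Example 2, $K=4$ | tends to infinity |
| Example 2, $K>4$ | at least a power of $N$ |
| Example 2, $K\ge K_0(\delta)$ | between $N^{5-\delta}$ and $O(K^2N^5)$ |

*Table 1: Bounds on $T(A)$. Lower bounds in the examples are for large $n$ or $N$.*

### 3.2 General Case

Define
$$\chi=\max_\pi\|AG_\pi\|=\max_{\pi,\ x\ne0}\frac{\|Ax\|}{\|A_\pi x\|}\ \ge1. \tag{2}$$

**Theorem 1.** *For every $\nu>0$, Algorithm 1 converges to $x^*$. If $\nu>\sqrt k\,\|r(0)\|$, then*
$$\|r(x^t)\|^2\le(1-\chi^{-2})^t\,\|r(0)\|^2 .$$
*Conversely, there are costs $v\ge0$ such that $\|r(x^t)\|>\frac12\|r(0)\|$ for every $\nu>0$ and every $t\le\chi^2/25$. In particular, $\chi^2/25\le T(A)\le3\chi^2$.*

RS factors the whole matrix $A$, but only the rows selected by the current policy drive the iteration. The number $\chi$ measures this mismatch.

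### 3.3 Two Graphs

**Theorem 2.** *Let $k=2$. Suppose that $A^1$ and $A^2$ are symmetric, commute, and satisfy $K^{-1}(-A^1)\preceq-A^2\preceq K(-A^1)$. Then $\chi\le K+K^{-1}$.*

This covers any two of the three actions in Example 2. Commutativity cannot be dropped, since Example 1 satisfies the other hypotheses with $K=2$.

**Theorem 3.** *In Example 1 with $n$ large, $T(A)\ge2^n/100$. Moreover, there are costs in $\{1,n^3\}$ such that, for every $\nu>0$,*
$$\|x^t-x^*\|_\infty\ge\tfrac12\|x^*\|_\infty\qquad\text{for all } t\le2^{n/2}/\sqrt n .$$
*On the same instance, value iteration from zero reaches relative sup-norm error $\varepsilon\le\frac12$ in $O(n^4\log(1/\varepsilon))$ steps.*

### 3.4 Three Graphs

With three actions, commutativity is no longer sufficient.

**Theorem 4.** *In Example 2:*

- *(a) If $1\le K<4$, then $\chi\le13/(4-K)$ for every $N$.*
- *(b) If $K>4$, there is $c(K)>0$ such that $\chi\ge N^{c(K)}$ for all large $N$.*
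- *(c) If $K=4$, then $\chi\to\infty$ as $N\to\infty$.*

The next theorem identifies the limiting exponent.

**Theorem 5.** *In Example 2, $T(A)\le CK^2N^5$ with an absolute constant $C$. For every $\delta\in(0,1)$ there is $K_0(\delta)$ such that*
$$T(A)\ge N^{5-\delta}\qquad\text{whenever } K\ge K_0(\delta)\text{ and }N\ge N_0(\delta,K).$$

The hard policy returns to one node almost $N$ times in expectation, so a unit cost there creates values of size almost $N$. It also makes those values oscillate between adjacent nodes, with nearly that amplitude, at almost $N^3$ places. Thus $\|Ax^*\|^2$ is almost $N^5$, while the descent inequality for RS forces $\|Ax^t\|^2\le t$.

## 4 Weights, Continuation, Momentum, and Inexact Solves

Zheng and Aravkin also discuss continuation in $\nu$ and, for convex losses, FISTA. We allow both, along with a separate weight for each row of $A$.

Let $W$ be positive diagonal and write $\|w\|_W^2=w^\top Ww$. Let $\nu_0\ge\nu_1\ge\dots>0$ and $\gamma_t\in[0,1]$. Starting from $x^{-1}=x^0=0$, iterate
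$$\begin{aligned}
y^t&=x^t+\gamma_t(x^t-x^{t-1}),\\
w^{t+1}&\in\operatorname*{argmin}_w\ \nu_th(w)+\tfrac12\|w-Ay^t\|_W^2,\\
x^{t+1}&=\operatorname*{argmin}_x\|Ax-w^{t+1}\|_W .
\end{aligned}\tag{3}$$
The two schedules may be chosen adaptively.

**Theorem 6.** *In Example 2, let $\delta\in(0,1)$, $K\ge K_0(\delta)$ and $N\ge N_0(\delta,K)$. For every $W$ there are costs $v\ge0$ such that every run of (3) satisfies*
$$\|x^t-x^*\|_\infty\ge N^{-\delta}\|x^*\|_\infty>0$$
*for all $t\le N^{(5-\delta)/2}$. If all $\gamma_t=0$, this holds for all $t\le N^{5-\delta}$.*

Value iteration reaches this accuracy in $O(N^2\log N)$ steps, so it outperforms all of these variants on the hard instance.

**Theorem 7.** *In Example 2, replace the least-squares solve in Algorithm 1 by*
$$x^{t+1}=x^t-\tfrac1{12}A^\top(Ax^t-w^{t+1}).$$
*The halving time of this method is also $O(K^2N^5)$.*

For fixed $K\ge K_0(\delta)$, exact partial minimization therefore improves the worst-case halving time by a factor of at most $O(N^\delta)$.

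## 5 Discussion

The stationarity bound of Zheng and Aravkin extends to a size-independent linear rate on some structured shortest path problems. It does not extend in general, even to three commuting walks for which every policy exits in $O(N^2)$ expected steps.

Our lower bounds concern the iterations in (3). They do not cover methods that refactor as the policy changes, or general Krylov methods. We also leave open the exact exponent for a fixed $K>4$.

## Appendix A. Proofs of Sections 3 and 4

### A.1 General Case

**Lemma 8.** *Every $G_\theta$ is a convex combination of the matrices $G_\pi$.*

*Proof.* Suppose $\theta=\lambda\theta'+(1-\lambda)\theta''$, where $\theta'$ and $\theta''$ differ at one node. Both the determinant and the adjugate of $-A_\theta$ are affine in $\lambda$. The determinants are positive, because $I+A_\theta$ has spectral radius below one. Hence $G_\theta$ is a convex combination of $G_{\theta'}$ and $G_{\theta''}$. Repeat until every node is pure. ∎

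**Lemma 9.** *Fix $\pi$, a vector $c\ge0$, weights $W$ and an integer $t_{\max}$. At node $i$, give action $\pi(i)$ cost $c_i$ and every other action cost $B$. Put $\varrho^2=\sum_iW_{i,\pi(i)}c_i^2$, where $W_{i,a}$ is the weight of row $(i,a)$.*

*For large $B$, we have $x^*=G_\pi c$, and every run of (3) satisfies*
$$r(x^t)=A_\pi x^t+c,\qquad\|Ax^t\|_W\le t\varrho\qquad(t\le t_{\max}).$$
*If all $\gamma_t=0$, the second bound improves to $\sqrt t\,\varrho$.*

*Proof.* First run (3) with the convex function
$$h_\pi(w)=\sum_i|w_i^{\pi(i)}+c_i|$$
in place of $h$. Equip $\mathbb R^n$ with the Hilbert norm $|x|=\|Ax\|_W$, and set
$$E_t(x)=\min_w\ \nu_th_\pi(w)+\tfrac12\|w-Ax\|_W^2 .$$
This function is convex and $1$-smooth in that norm, and $x^{t+1}=y^t-g$ with $g=\nabla E_t(y^t)$. Therefore
$$\begin{aligned}
E_t(x^{t+1})&\le E_t(x^t)+\langle g,y^t-x^t\rangle-\tfrac12|g|^2\\
&=E_t(x^t)+\tfrac{\gamma_t^2}2|x^t-x^{t-1}|^2-\tfrac12|x^{t+1}-x^t|^2 .
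\end{aligned}$$
Also $0\le E_{t+1}\le E_t$ and $2E_0(0)\le\varrho^2$. It follows that every step has length at most $\varrho$. Without momentum, the squared step lengths sum to at most $\varrho^2$. This gives both bounds.

The points $Ay^t$ for $t\le t_{\max}$ thus lie in a bounded set independent of $B$ and of the schedules. Resetting each coordinate $(i,\pi(i))$ of such a point to $-c_i$ moves it a bounded distance. For large $B$, the new point has $h=h_\pi=0$.

For every $\nu_t$, all minimizers of both proximal subproblems therefore lie in one bounded set. On that set $h=h_\pi$ when $B$ is large, so the two iterations coincide. Enlarging $B$ if needed gives the formula for $r(x^t)$ and gives $r(G_\pi c)=0$. ∎

**Proof of Theorem 1.** Let $P$ be the orthogonal projection onto the range of $A$. Put
$$E(x)=\min_w\ \nu h(w)+\tfrac12\|Ax-w\|^2,\qquad d=Ax^t-w^{t+1}.$$
Then $A(x^{t+1}-x^t)=-Pd$, so
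$$E(x^{t+1})\le E(x^t)-\tfrac12\|Pd\|^2. \tag{4}$$
Since $v\ge0$, lowering one smallest entry of each $v_i$ to zero shows that $2E(0)\le\|r(0)\|^2$.

Fix a node $i$. Let $y=(Ax^t+v)_i$, $z=(w^{t+1}+v)_i$ and $\mu=\min_a z^a$. Among vectors with minimum $\mu$, the vector $z$ is nearest to $y$. If $\mu\ge\min y$, then $z=\max(y,\mu)$. Otherwise $z$ is obtained by lowering one smallest entry of $y$ to $\mu$.

In either case the entries of $d_i=y-z$ have a common sign. Hence $d_i=s_i\theta_i$ for scalars $s_i$ and a mixed policy $\theta$, with
$$\|d\|\le\|s\|\le\sqrt k\,\|d\| .$$
If $\mu\ne0$, optimality of $z$ along the direction $\mathbf 1$ gives $|s_i|=\nu$.

Let $u=A_\theta^{-1}s$. By Lemma 8,
$$\|s\|^2=\langle d,Au\rangle\le\|Pd\|\,\chi\|s\| .$$
By (4), $E$ decreases by at least $\|s\|^2/(2\chi^2)$. In particular, $s\to0$ as $t\to\infty$.

Whenever $\|s\|<\nu$, every node has $\mu=0$. Then
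$$\|r(x^t)\|^2\le\|d\|^2=2E(x^t),\qquad E(x^{t+1})\le(1-\chi^{-2})E(x^t).$$
This holds eventually for every $\nu$. It holds from the start if $\nu>\sqrt k\|r(0)\|$, because $\|s\|^2\le2kE(0)$.

Each $r(x)_i-r(x^*)_i$ lies between the smallest and largest entries of $(A(x-x^*))_i$. Thus $r(x)=A_{\theta'}(x-x^*)$ for some mixed $\theta'$, and $\|A(x-x^*)\|\le\chi\|r(x)\|$. This proves convergence to $x^*$.

For the converse, choose $\pi$ and a unit vector $f$ with $\|AG_\pi f\|=\chi$. The norms of the positive and negative parts of $f$ sum to at most $\sqrt2$. Normalizing one of them gives a unit vector $c\ge0$ with $\|AG_\pi c\|\ge\chi/\sqrt2$. Lemma 9 now yields
$$\chi\|r(x^t)\|\ge\|A(x^*-x^t)\|\ge\chi/\sqrt2-\sqrt t>\chi/2$$
for $t\le\chi^2/25$, while $\|r(0)\|=1$. ∎

### A.2 Two Graphs

**Proof of Theorem 2.** Let $w=Ax$. Simultaneous diagonalization gives
$$\langle w^1,w^2\rangle\ge\frac{\|w\|^2}{K+K^{-1}} .$$
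At each node, $w_i^1w_i^2\le|w_i^{\pi(i)}|\,\|w_i\|$. Summing gives $\langle w^1,w^2\rangle\le\|A_\pi x\|\,\|w\|$, and the claim follows. ∎

**Proof of Theorem 3.** Let $\pi$ drift toward $0$, with either action at $0$. Put $u_i=1-2^{|i|-m}$.

At $i\ne0$, the entry of $Au$ is $0$ for action $\pi(i)$ and $-2^{|i|-m-1}$ for the other action. At $0$, both entries equal $-2^{-m}$. Hence
$$A_\pi u=-2^{-m}e_0,\qquad\|Au\|_1=1,\qquad\|Au\|^2\ge\tfrac18 .$$
Thus $\chi^2\ge2^n/4$, which proves the first claim.

Give the actions of $\pi$ cost $1$ and the others cost $B=n^3$. First run RS with $h_\pi$, as in Lemma 9. Its decreasing energy is $\sum_iH((A_\pi x)_i+1)$, where $H$ is the Huber function with threshold $\nu$. Since $nH(1)\le H(n)$, we get
$$\|A_\pi x^t\|_\infty\le n+1=2m .$$

The vector $d=Ax^t-w^{t+1}$ is supported on the rows of $\pi$ and has norm at most $\sqrt n$. Each step changes $\langle Au,Ax^t\rangle$ by $-\langle Au,d\rangle$. Therefore
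$$|\langle Au,Ax^t\rangle|\le t\,2^{-m}\sqrt n\le1$$
in the stated range of $t$.

Write $x^t=\alpha u+y$ with $y_0=0$. Away from $0$, we have $A_\pi y=A_\pi x^t$. The walk under $\pi$ hits $\{0,\pm m\}$ in at most $3m$ expected steps, so $\|y\|_\infty\le6m^2$. Consequently
$$|\alpha|/8\le1+\|Au\|_1\|Ay\|_\infty\le1+12m^2,$$
and $\|x^t\|_\infty\le110m^2$.

The comparison in Lemma 9, applied node by node, puts every proximal block within distance $n$ of $(Ax^t)_i$. All these entries are $O(n^2)$, whereas $B=n^3$. For large $n$, the iterations for $h$ and $h_\pi$ therefore coincide.

For large $n$ we also have $A^a(Bu)+v^a\ge0$ for both actions. Applying the Green matrix of an optimal policy gives $x^*\ge Bu$. Hence $\|x^*\|_\infty\ge n^3/2$, which proves the error bound.

Finally, drifting outward gives $\|x^*\|_\infty\le3mB$. The Bellman map $\mathcal B(x)=x+r(x)$ is monotone and concave, and $\mathcal B(0)\ge\mathbf 1$. For $0\le\lambda\le1$,
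$$\mathcal B(\lambda x^*)\ge\lambda x^*+(1-\lambda)\mathbf 1\ge\Big(\lambda+\frac{1-\lambda}{3mB}\Big)x^* .$$
By induction, $0\le x^*-\mathcal B^t(0)\le(1-\frac1{3mB})^tx^*$. ∎

### A.3 The Threshold

Write $\omega_b=\mathbf 1+(K-1)e_b\in\mathbb R^3$, so that $(L_1u,L_2u,L_3u)=\sum_b(D_bu)\,\omega_b$.

**Proof of Theorem 4(a).** Define $q(y)=(y_1+y_2+y_3)^2-2\|y\|^2$. The identity
$$q(y)=2y_1(y_2+y_3)-y_1^2-(y_2-y_3)^2$$
and symmetry give $q(y)\le2\sqrt2\,|y_a|\,\|y\|$ for every $a$.

Each joint eigenvalue $y$ of $(-A^1,-A^2,-A^3)$ is a positive combination of the $\omega_b$. The triangle inequality gives
$$q(y)\ge\Big(\frac{(K+2)^2}{K^2+2}-2\Big)\|y\|^2=\frac{K(4-K)}{K^2+2}\|y\|^2 .$$
By Parseval's identity,
$$\frac{K(4-K)}{K^2+2}\|Ax\|^2\le\sum_iq((Ax)_i)\le2\sqrt2\,\|A_\pi x\|\,\|Ax\| .$$
The claim follows because $(K^2+2)/K\le9/2$ on $[1,4]$. ∎

**Lattice bumps.** Both remaining constructions use the same bump. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1-y^2$ for $|y|\le1/3$ and vanishes for $|y|\ge2/5$. Put $C_0=\max|\phi''|\ge2$.

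Let $R=I_1\times I_2\times I_3$ be a lattice box whose side cardinalities are multiples of $12$. Its *core* is the product of the middle halves of its sides. With $\bar i_a$ the midpoint of $I_a$, define
$$\phi_R(i)=\prod_a\phi\big((i_a-\bar i_a)/|I_a|\big).$$
Both $\phi_R$ and its second differences vanish outside $R$. Moreover,
$$|D_a\phi_R|\le\frac{C_0}{|I_a|^2}\ \text{ on }R,\qquad
\phi_R\ge\frac12\ \text{ and }\ D_a\phi_R\le-\frac1{|I_a|^2}\ \text{ on the core}. \tag{5}$$

**Lemma 10.** *Let $K>4$ and $\mathcal L_a=\Delta+(K-1)\partial_a^2$. There exist $\varphi\in C_c^\infty((0,1)^3)$ of arbitrarily small sup norm, an integer $M\ge2$, and labels $s_R\in[0,M^2/2]$ on the $M^3$ closed subcubes of side $1/M$, such that:*

- *if $s_R=0$, then for some $a$ we have $1-\mathcal L_a\varphi<0$ on $R$;*
- *if $s_R>0$, then for every $a$ we have $1-\mathcal L_a\varphi<s_R$ on $R$;*
- *$\vartheta:=M^{-3}\sum_Rs_R^2<1$.*

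*Proof.* Since $K>4$, we can choose $\tau$ with $1/K<\tau<3/(2K+4)$. For small $\sigma>0$,
$$1+2\sigma<\tau K,\qquad(1+(K+2)\sigma)^2(1+\sigma/\tau)^{-3}<1. \tag{6}$$

Start from $\varphi=0$ and track $y=(1-\mathcal L_a\varphi)_{a=1}^3$. On a box where $y$ is constant, a *split along axis $b$* adds $\kappa^2\xi(z)\gamma(z_b/\kappa)$ to $\varphi$, where:

- $\xi$ is a smooth cutoff with values in $[0,1]$, supported inside the box and equal to one on a slightly smaller box;
- $\gamma$ is smooth and $1$-periodic, with $-\sigma\le\gamma''\le\tau$;
- $\gamma''$ equals $-\sigma$ and $\tau$ on intervals of lengths arbitrarily close to $\tau/(\sigma+\tau)$ and $\sigma/(\sigma+\tau)$, respectively.

The split changes $y$ by $-\xi\gamma''\omega_b+O(\kappa)$, with no error inside the smaller box. For small $\kappa$, it produces finitely many boxes with value $y+\sigma\omega_b$ or $y-\tau\omega_b$, in nearly the stated proportions. The remaining volume is arbitrarily small.

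Split along axis $1$. On the boxes that gained $\sigma\omega_1$, split along axis $2$. On those that also gained $\sigma\omega_2$, split along axis $3$. By (6), every box that lost $\tau\omega_b$ has $y_b<0$. The boxes that gained three times have
$$y=(1+(K+2)\sigma)\mathbf 1,$$
and their total volume is arbitrarily close to $(1+\sigma/\tau)^{-3}$.

Choosing each $\kappa$ last keeps $y$ bounded independently of the volume errors. It also makes $\|\varphi\|_\infty$ as small as desired.

Label a subcube $0$ if it lies in a box that lost some $\tau\omega_b$. Label every other subcube slightly above $\max_R\|y\|_\infty$. As $M\to\infty$, the total volume of subcubes meeting box boundaries tends to zero. With small volume errors and large $M$, (6) gives $\vartheta<1$, and the labels are at most $M^2/2$. ∎

**Proof of Theorem 4(b).** Put $C_1=C_0(K+2)$, and apply Lemma 10 with $\|\varphi\|_\infty\le1/(8C_1)$. Fix a large multiple $l_*$ of $12$. Let $l_0=l_*M^J\le N$, with $J$ maximal.

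Take a lattice cube $R_*$ of side $l_0$ among the nodes, and start from $u=l_0^2\phi_{R_*}/C_1$. We maintain disjoint active cubes with two properties:

- On an active cube with label $s$, we have $-L_au\le s$ for all $a$.
- At every other node, $-L_au\le0$ for some $a$.

By (5), these hold initially with the single cube $R_*$ and label $1$.

On an active cube $i_0+\{0,\dots,l-1\}^3$ with label $s$, add $sl^2\varphi((i-i_0)/l)$ to $u$. If $l_*$ is large enough, no second difference outside the cube changes. Inside it,
$$-L_au\le s\big(1-\mathcal L_a\varphi+O(1/l)\big).$$
The strict inequalities in Lemma 10 absorb the error. We therefore retire the subcubes with $s_R=0$ and give the others label $ss_R$.

Repeat for $J$ generations. Let $f$ equal the final label on active cubes and zero elsewhere. Then $\|f\|^2=\vartheta^Jl_0^3$. Some pure policy satisfies $-A_\pi u\le f$, so $G_\pi f\ge u$.

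Since $s_R\le M^2/2$, the total change in $u$ is at most $2l_0^2\|\varphi\|_\infty$. Thus $u\ge l_0^2/(4C_1)$ on the core of $R_*$. It follows that
$$\|AG_\pi f\|\ge N^{-2}\|G_\pi f\|\ge c_KN^{3/2}.$$
Hence $\chi^2\ge c_K^2\vartheta^{-J}$, where $J=\log_MN-O_K(1)$. ∎

**Proof of Theorem 4(c).** Fix $K'>4$. Write $Dx=(D_ax)_a$, and use a superscript to indicate the anisotropy. The matrix with columns $\omega_b$ has eigenvalues $K-1$ and $K+2$, so
$$\|L^{(4)}x\|\ge3\|Dx\|,\qquad\|L^{(K')}x\|\le(K'+2)\|Dx\| .$$
By part (b), there are $x$ and $\pi$ with $\|Dx\|=1$ and $\|L_\pi^{(K')}x\|\to0$ as $N\to\infty$. Then $\|L_\pi^{(4)}x\|\le K'-4+o(1)$. At $K=4$ we obtain $\limsup_N\chi^{-1}\le(K'-4)/3$. Let $K'\downarrow4$. ∎

### A.4 The Exponent Five

The cube has at most $8N^3$ nodes, so
$$\|Ax\|\le10N^{3/2}\|x\|_\infty. \tag{7}$$
The next lemma is the discrete Aleksandrov estimate, with its short proof.

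**Lemma 11.** *In Example 2, $\|G_\theta f\|_\infty\le12KN\|f\|$ for every $\theta$ and $f$.*

*Proof.* Let $u=G_\theta f$, and suppose its maximum $u_{\max}$ is positive. If $\|p\|_1<u_{\max}/(2N)$, the maximum of $u(i)-\langle p,i\rangle$ over the closed cube is attained at an interior node. At that node,
$$u(i+e_a)-u(i)\le p_a\le u(i)-u(i-e_a)\qquad(a=1,2,3).$$
All $D_au(i)$ are then nonpositive, so $|D_au(i)|\le(2K+4)|f_i|$. The slopes $p$ associated with $i$ have volume at most $(2K+4)^3|f_i|^3$. Summing over nodes gives
$$\tfrac43\big(u_{\max}/2N\big)^3\le(2K+4)^3\sum_i|f_i|^3\le(6K)^3\|f\|^3 .$$
Apply the same argument to $-u$. ∎

Let $Q$ be the set of nodes with $\|i\|_\infty\le N/2$.

**Proposition 12.** *Let $\delta\in(0,1)$, $K\ge K_0(\delta)$ and $N\ge N_0(\delta,K)$. For every $o\in Q$ and every action $a_0$, there is a pure policy with $\pi(o)=a_0$ and*
$$\|AG_\pi e_o\|_Q^2\ge25N^{5-\delta}.$$

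*Proof.* By reflection, assume all coordinates of $o$ are nonpositive. Set
$$\beta=1-\delta/6,\qquad\ell=N/20,\qquad j=i-o,\qquad z=j/\ell .$$
Call $u$ *balanced* at a node if $\min_aL_au\le0\le\max_aL_au$ there. At such a node, some mixture of the actions annihilates $u$. We construct a rapidly oscillating function that is balanced except for a source of size $O(N^{-\beta})$ at $o$.

**Step 1: a peak with a small source.** For $0<\eta\le1$, define
$$\Phi(z)=\sum_{b=1}^3\big(z_b^2+\eta^2\|z\|^2\big)^{\beta/2}.$$
This function is $\beta$-homogeneous and smooth away from zero. It satisfies $\|z\|_\infty^\beta\le\Phi(z)\le6\|z\|_\infty^\beta$.

Consider the faces $|z_a|=\|z\|_\infty=1$. As $\eta\to0$, the second $z_a$-derivative of the term $b=a$ tends uniformly to $-\beta(1-\beta)$.

Each other term has the form $Y^{\beta/2}$, where $Y=y+\eta^2z_a^2$ and $y\ge0$ does not depend on $z_a$. Its second derivative is at most $\beta\eta^2Y^{\beta/2-1}\le\eta^\beta$. We can therefore fix $\eta$ so that $\partial_a^2\Phi\le-\beta(1-\beta)/2$ on these faces. For large $K$, we then have
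$$\big(\Delta+(K-1)\partial_a^2\big)\Phi\le-1$$
on the same faces.

If $a$ indexes a coordinate of $j$ of largest absolute value, homogeneity and Taylor's theorem give
$$L_a\Phi(j)\le-\|j\|_\infty^{\beta-2}+O_{\delta,K}(\|j\|_\infty^{\beta-3}).$$
Thus $\min_aL_a\Phi(j)\le0$ whenever $\|j\|_1>R_0$, for an integer $R_0=R_0(\delta,K)$.

We next repair the finitely many remaining nodes. Let $\Lambda$ bound all $|L_a\Phi(j)|$ with $\|j\|_1\le R_0$. Set $\zeta_l=0$ for $l\ge R_0$, and
$$\zeta_{l-1}=(2K+4)\zeta_l+\Lambda\qquad(l=R_0,\dots,1).$$
Put $\zeta(j)=\zeta_{\|j\|_1}$. Every nonzero node has a neighbor closer to zero. Hence $L_a\zeta\ge\Lambda$ for $1\le\|j\|_1\le R_0$, and $L_a\zeta\ge0$ farther out.

Define
$$F=70\big(1-\Phi(z)+\ell^{-\beta}\zeta(j)\big).$$
For some $\lambda_0=O_{\delta,K}(N^{-\beta})$, it satisfies
$$\max_aL_aF\ge-\lambda_0e_o. \tag{8}$$
Put $\rho=1/144$. For large $N$,
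$$F\le140,\qquad F\le0\ \text{ if }\|z\|_\infty\ge1,\qquad F\ge35\ \text{ if }\|z\|_\infty\le\rho. \tag{9}$$

**Step 2: a saddle of width proportional to $N$.** Put $\epsilon=10^{-3}$ and $q(y)=(y-6)^2-1$. Fix smooth functions $\psi$ and $p$ with bounded second derivatives such that:

- $\psi\ge0$, with $\psi(y)=0$ for $|y|\le\rho/2$ and $\psi(y)=36$ for $|y|\ge\rho$;
- $p\ge1$ everywhere, $p\ge141$ on $(-\infty,1]$, $p\ge q$ on $[0,6]$, and $p=q$ on $[2,4]$.

Define
$$\begin{aligned}
g&=q(z_1)-\epsilon z_2^2-\psi(z_2)-\psi(z_3),\\
\underline u&=\max\{0,\ F,\ g\,\mathbf 1_{\{0\le z_1\le6\}}\},\\
\overline u&=p(z_1)-\epsilon z_2^2 .
\end{aligned}$$
Once $K$ exceeds an absolute constant, $L_1g\ge0$ and $L_2\overline u\le0$.

The function $\underline u$ vanishes on the boundary of the cube. It also satisfies (8). This is immediate at nodes where it equals $0$ or $F$, since raising neighboring values increases every $L_a$.

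At any other node, $\underline u=g>\max\{0,F\}$. This forces $|z_2|,|z_3|<\rho$ and, by (9), $0<z_1<5$. Thus $\underline u\ge g$ at every neighbor, and $L_1\underline u\ge L_1g\ge0$.

On the closed cube $|z_2|\le30$, so (9) and the choice of $p$ give $\underline u\le\overline u$. Both equal $q(z_1)-\epsilon z_2^2$ on
$$S=\{z:\ 2\le z_1\le4,\ |z_2|,|z_3|\le\rho/2\}.$$

Consider all functions $u\le\overline u$ that vanish on the boundary and satisfy (8). This family contains $\underline u$. It is closed, bounded above, and closed under pointwise maxima, so it has a largest member $u_0$.

We claim that $\min_aL_au_0\le0$ at every node. Where $u_0=\overline u$, we have $L_2u_0\le L_2\overline u\le0$. Elsewhere, if all $L_au_0$ were positive, we could raise that one value slightly and remain in the family.

Thus $u_0$ is balanced away from $o$. At nodes whose neighbors all lie in $S$,
$$D_1u_0=2\ell^{-2},\qquad D_2u_0=-2\epsilon\ell^{-2},\qquad D_3u_0=0. \tag{10}$$

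**Step 3: oscillations down to the lattice scale.** Fix an integer $M$ with
$$M\ge4C_0,\qquad M^2\ge4C_0/\epsilon,\qquad(2M)^{\delta/3}\ge2048C_0^2,$$
and require $K\ge4M^4$. Put $s_l=12(2M)^{J-l}$ for $0\le l\le J$, with $J$ maximal subject to $M^2s_0\le\rho\ell/4$.

A box of generation $l$ has sides $(M^2s_l,\,Ms_l,\,s_l)$ along some ordering $(a_1,a_2,a_3)$ of the axes. We maintain three properties throughout each such box:

1. $D_{a_1}u$ and $D_{a_2}u$ have constant, opposite signs.
2. $|D_au|\ge\alpha_l/|I_a|^2$ for $a=a_1,a_2$.
3. $|D_au|\le\alpha_l/(4C_0s_l^2)$ for every $a$.

Here $\alpha_0=2\epsilon(Ms_0/\ell)^2$ and $\alpha_{l+1}=\alpha_l/(16C_0)$.

Start with $u=u_0$ and one box with axis order $(1,2,3)$. Place its lowest corner at $j=(\lceil3\ell\rceil,0,0)$. The box lies in $Q$, and it and its neighbors lie in $S$. The three properties follow from (10).

For $l<J$, on each box $R$ of generation $l$, add
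$$\operatorname{sign}(D_{a_2}u)\,\frac{\alpha_l}{2C_0}\,\phi_R$$
to $u$. No second difference outside $R$ changes. By (5), the signs in property 1 are preserved on $R$, and the lower bounds in property 2 hold with $\alpha_l/2$. Also,
$$\max_a|D_au|\le\alpha_l/s_l^2\qquad\text{on }R. \tag{11}$$

Both $|D_{a_1}u|$ and $|D_{a_2}u|$ are at least $\alpha_l/(2M^4s_l^2)$. Since $K\ge4M^4$, one of $L_{a_1}u$ and $L_{a_2}u$ is nonnegative and the other is nonpositive. Thus $u$ remains balanced away from $o$.

On the core of $R$, (5) and property 3 show that $D_{a_3}u$ now has the sign opposite to $D_{a_2}u$, with
$$|D_{a_3}u|\ge\alpha_l/(4C_0s_l^2).$$
The core has sides $(M^3s_{l+1},\,M^2s_{l+1},\,Ms_{l+1})$. Cut it along axis $a_1$ into $M^3$ boxes of generation $l+1$, with axis order $(a_2,a_3,a_1)$.

The sides along $a_2$ and $a_3$ have been halved, so properties 1 and 2 hold with $\alpha_{l+1}$. Property 3 follows from (11) and $M\ge4C_0$.

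Let $c_M$ denote positive constants depending only on $M$. Each generation retains one eighth of the nodes, so generation $J$ contains at least $c_M8^{-J}N^3$ nodes. At each of them,
$$|A^{a_1}u-A^{a_2}u|=\frac{K-1}{2K+4}\,|D_{a_1}u-D_{a_2}u|\ge c_M(16C_0)^{-J}.$$
Since $(2M)^J\le N$,
$$\|Au\|_Q^2\ge c_MN^3(2048C_0^2)^{-J}\ge c_MN^{3-\delta/3}. \tag{12}$$

**Step 4: extracting a policy.** The second differences at $o$ did not change in Step 3. At $o$, some mixture of the $L_au$ therefore lies in $[-\lambda_0,0]$. At every other node, some mixture is zero. Thus $u=\lambda G_\theta e_o$ for a mixed policy $\theta$ and some $0<\lambda\le\lambda_0$.

By (12) and Lemma 8, some pure policy satisfies
$$\|AG_\pi e_o\|_Q^2\ge c_{\delta,K}N^{3-\delta/3+2\beta}=c_{\delta,K}N^{5-2\delta/3}.$$

It remains to prescribe $\pi(o)$. The function $y=G_\pi e_o$ counts expected visits to $o$, so it is largest at $o$. Hence $-(A^ay)_o$ is a weighted sum of nonnegative differences, and it equals $1$ for $a=\pi(o)$. Corresponding weights of different actions differ by a factor of at most $K$, so $-(A^{a_0}y)_o\in[1/K,K]$.

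Changing $\pi(o)$ to $a_0$ therefore divides the Green function by at most $K$. For large $N$, the factor $N^{\delta/3}$ absorbs all constants. ∎

**Proof of Theorem 5.** Lemma 11 and (7) give $\chi\le120KN^{5/2}$. Proposition 12 gives $\chi^2\ge25N^{5-\delta}$. Apply Theorem 1. ∎

**Proof of Theorem 6.** Choose $(o,a_0)$ minimizing $W_{i,a}$ over $Q\times\{1,2,3\}$. Take $\pi$ from Proposition 12, and take the costs from Lemma 9 with $c=e_o$ and $t_{\max}=N^5$.

Every row over $Q$ has weight at least $\varrho^2=W_{o,a_0}$. Thus $\|Ax^t\|_Q\le t$, or $\|Ax^t\|_Q\le\sqrt t$ without momentum. In the stated ranges,
$$\|A(x^t-x^*)\|_Q\ge4N^{(5-\delta)/2}.$$
By (7), $\|x^t-x^*\|_\infty\ge\frac25N^{1-\delta/2}$. Lemma 11 gives $\|x^*\|_\infty\le12KN$, which proves the claim for large $N$. ∎

**Proof of Theorem 7.** Since $\|A\|^2\le12$, inequality (4) holds with $\frac1{12}\|A^\top d\|^2$ in place of $\|Pd\|^2$. In the notation of the proof of Theorem 1, $A^\top d=A_\theta^\top s$, so
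$$\|A^\top d\|\ge\|s\|/\|G_\theta\| .$$
The upper-bound argument there now applies with $\chi^2$ replaced by $12\max_\theta\|G_\theta\|^2$. By Lemma 11, this is at most $12\cdot8N^3(12KN)^2=O(K^2N^5)$. ∎
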